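# Cache-Aided Non-Degraded Broadcast Channels: A ln B / ln ln B Law for the Gain over Level Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider coded caching over a $K$-user time-varying deterministic broadcast channel with $B$ signal levels, whose state is known only at the receivers. Reisizadeh, Maddah-Ali, and Mohajer allocate the levels to the multicast messages by a linear program, and leave open how much a better scheme can gain. We assume at least $K$ files and an integer caching parameter. We show that no scheme with an uncoded placement common to all files improves on their rate by more than a factor $(1+o(1))\ln B/\ln\ln B$, for any $K$ and any channel statistics. Twice this bound holds for arbitrary coded placement. We construct channels on which the first bound is attained when each level carries a sufficiently long symbol, and is attained up to a factor $e$ with one-bit levels. The code is built from iterated commutators. With long symbols, it also gives the asymptotically optimal rate, under such uncoded placement, for a family of non-degraded channels. That rate is a distortion-rate function.

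**Index Terms.** Coded caching, layered erasure channel, non-degraded broadcast channel, interference alignment.

## I. Introduction

Coded caching turns individual requests into messages that are each wanted by a group of users [2]. Over a fading channel, the members of a group may be strong on different signal levels, so no level suits the whole group. The transmitter can accept this mismatch and divide the levels among the messages, or it can code across messages. We determine how much the second option can gain.

**Related Works.** The layered erasure broadcast channel without caches was solved by Tse and Yates [3]. Cache-aided degraded channels were studied in [4], [5]. For a static degraded Gaussian channel at high SNR, the optimal delivery time is within a factor of four of that of superposition coding [6]. For general networks, [7] separates message generation from delivery up to a constant factor, but leaves the delivery problem unsolved.

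The closest work is that of Reisizadeh, Maddah-Ali, and Mohajer [1]. They solve the two-user layered erasure channel, and the degraded $K$-user channel under central placement. For other channels they give a level allocation scheme, defined by a linear program (LP), and an upper bound. The two give $1.5$ and $1.61$ in a three-user example, and closing the gap is posed as an open problem.

Coding across multicast messages was used in [8] for noiseless combination networks, with each message wanted by two users. Without erasures, our coding problem resembles those of locally decodable codes and codes with availability [9], [10].

**Contributions.** We assume at least as many files as users, and an integer caching parameter.

- We show that level allocation is within a factor $O(\ln B/\ln\ln B)$ of optimal on every channel. The factor does not depend on the number of users or the cache size.
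- For the uncoded placements of [1] and unrestricted symbol length, we show that the largest possible gain is $(1+o(1))\ln B/\ln\ln B$. For one-bit levels, the leading constant lies between $1/e$ and $1$.
- For these placements and long symbols, we find the asymptotically optimal rate of a family in which the users hold all rearrangements of one strength profile. On this family the upper bound of [1] is asymptotically tight and the LP is not.

We use several known ideas. The converse combines channel enhancement [1], [3] with averaging over requests and user orders [11]. The harmonic envelope in Theorem 1(a) is familiar from universal coding [12]. The code uses a Poincaré–Birkhoff–Witt type representation of a nilpotent Lie algebra, and a standard basis of multilinear brackets [13]. Its handling of erasures is modeled on the extraction of a top coefficient in the Combinatorial Nullstellensatz [14].

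**Outline of the Paper.** Section II gives the model and Section III states the results. Section IV describes the code. Sections V–VII prove the theorems, and Section VIII lists what remains open. Lemmas are proved in the appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, and $H_B=\sum_{\ell\le B}1/\ell$. The indicator vector of a set $\mathcal Q$ is $\mathbf 1_{\mathcal Q}$. Information is measured in bits, except in Theorem 3, its example, and its proof, where we use nats.

## II. Problem Formulation

### A. Channel Model

The input $X=(X(1),\dots,X(B))$ has $B$ levels, each a symbol of $w$ bits. User $k$ observes its state $L_k\in\{0,\dots,B\}$ and the prefix $X(1:L_k)$. States are i.i.d. over time, and the transmitter knows only their distribution. Let
$$F_k(\ell)=\mathbb P[L_k\ge \ell],\qquad c_k=\sum_{\ell}F_k(\ell)=\mathbb E L_k .$$

Rates are measured in symbols per channel use. The model of [1] has $w=1$. A channel with $w>1$ is also an instance of that model, with $wB$ binary levels and states that are multiples of $w$. This change of view multiplies all rates and bounds below by $w$.

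### B. Joint Source-Channel Coding Framework

There are $N\ge K$ independent uniform files of $nwf$ bits each. Every user has a cache of $\mu Nnwf$ bits, filled before the requests are known. Throughout,
$$t=K\mu\in\{0,\dots,K-1\},\qquad s=t+1,\qquad \delta=s/K .$$
The source rate $f$ is achievable if every profile of distinct requests can be served in $n$ channel uses with vanishing error probability. We define three suprema of achievable rates.

- $f_{\rm all}$ allows each cache to be any function of the library.
- $f_{\rm unc}$ allows the uncoded strategies of [1], in which a user stores the same set of bit positions from every file.
- $f_{\rm cent}$ uses the central strategy of [1], [2], which has one subfile for each set of $t$ users.

Under central placement, it suffices to deliver one message of rate $f/\binom Kt$ to each set $\mathcal S$ of $s$ users [2]. These messages have sum rate
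$$R=f\binom Ks\Big/\binom Kt=\frac{(1-\mu)f}{\delta}. \tag{1}$$
We convert every source rate by (1), and write $R_{\rm all}$, $R_{\rm unc}$, and so on.

The level allocation rate $R_{\rm LP}$ is the largest $R$ for which some $y_{\ell,\mathcal S}\ge0$ satisfy
$$\sum_{\mathcal S}y_{\ell,\mathcal S}\le1\quad\forall \ell,\qquad \sum_\ell F_k(\ell)\,y_{\ell,\mathcal S}\ge R\Big/\binom Ks\quad\forall \mathcal S,\ k\in\mathcal S. \tag{2}$$
For a uniformly random $s$-set $\mathcal S$, define
$$\Phi(\omega)=\sum_\ell\max_k\omega_kF_k(\ell),\qquad R^\star=\min_{\omega\ge0,\ \omega\ne0}\frac{\Phi(\omega)}{\mathbb E\max_{k\in\mathcal S}\omega_k}. \tag{3}$$
In this notation, Proposition 2 and Theorem 3 of [1] give $R_{\rm LP}\le R_{\rm cent}\le R^\star$. Clearly $R_{\rm cent}\le R_{\rm unc}\le R_{\rm all}$.

## III. Main Results

Our first result limits the gain of any scheme over level allocation.

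**Theorem 1 (Upper Bound on the Gain).** *The following hold for all $K$, $t$, $w$, $N\ge K$, and all channel statistics.*

*(a) $f^\star\le H_B f_{\rm LP}$ and $f_{\rm all}\le 2H_Bf_{\rm LP}$.*

*(b) With $\Gamma=\ln B/\ln\ln B$,*
$$\max(f_{\rm unc},f^\star)\le(1+o(1))\,\Gamma f_{\rm LP},\qquad f_{\rm all}\le(2+o(1))\,\Gamma f_{\rm LP},$$
*where $o(1)$ depends only on $B$ and vanishes as $B\to\infty$.*

*(c) If the nonzero states of all users lie in a common set of $J$ values, then (b) holds with $\Gamma=J/\ln J$, and with $o(1)$ depending only on $J$.*

The next result shows that these growth rates are attained.

**Theorem 2 (Attainable Gain).** *There are channels, and values of $K$ and $t$, with $f_{\rm LP}>0$ and the following ratios.*

*(a) With $B$ levels and $w$ sufficiently large in terms of $B$,*
$$f_{\rm cent}/f_{\rm LP}\ge(1-o(1))\ln B/\ln\ln B .$$

*(b) With $B$ levels and $w=1$,*
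$$f_{\rm cent}/f_{\rm LP}\ge(1/e-o(1))\ln B/\ln\ln B .$$

*(c) With $J$ nonzero states, $w=1$, and $B$ unrestricted,*
$$f_{\rm cent}/f_{\rm LP}\ge(1-o(1))J/\ln J .$$

Hence, in the binary model of [1], the worst-case loss of level allocation is $\Theta(\ln B/\ln\ln B)$, even against coded placement. In cases (a) and (c), Theorem 1 implies that both $f_{\rm unc}$ and $f^\star$ equal $(1+o(1))f_{\rm cent}$.

The last result concerns a family that was not designed to make the gain large. Fix an integer $a\ge2$ and a positive rational distribution $\nu$ on $[a]$. Let $J\nu$ be integral. Divide the levels into $J$ consecutive blocks, where block $i$ has $a^i$ levels. There is one user $k$ for each sequence $u_k\in[a]^J$ of type $\nu$, and
$$F_k(\ell)=u_k(i)/a^i\quad\text{for $\ell$ in block $i$}. \tag{4}$$
These functions are non-increasing in $\ell$, so they define a channel. No two users are stochastically ordered. For $\varphi\sim\nu$, let
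$$\Delta(\theta)=\min\{\mathbb E\psi:\ \psi\in[a],\ \psi\ge\varphi\text{ almost surely},\ I(\varphi;\psi)\le\theta\}. \tag{5}$$

**Theorem 3 (Rearranged Profiles).** *For the channels (4), let $J\to\infty$ and $(\ln s)/J\to\theta\in(0,H(\nu))$. There are integers $w_J$ such that, for symbol lengths $w\ge w_J$,*
$$\lim\frac{R_{\rm cent}}J=\lim\frac{R_{\rm unc}}J=\lim\frac{R^\star}J=\Delta(\theta),\qquad \lim\frac{R_{\rm LP}}J=\mathbb E\varphi<\Delta(\theta).$$

**Example 1.** Let $a=2$ and let $\nu$ be uniform, so each user is twice as strong on half of the blocks. Write $h_b$ for the binary entropy. For $p\in(1/2,1)$ and $\theta=h_b(p)-\frac12h_b(2p-1)$, formula (5) gives $\Delta(\theta)=1+p$. At $\theta\approx0.216$ the optimal sum rate is asymptotically $1.75J$, while level allocation gives $1.5J$. ◇

## IV. An Achievable Scheme: Commutator Codes

Suppose the channel has $J$ disjoint blocks of levels, of sizes $B_1,\dots,B_J$. Suppose also that, for some integer $T\ge1$, each user has a *profile* $u_k\in\mathbb Z_{\ge0}^J$ with
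$$F_k(\ell)\ge \frac{u_k(i)}{TB_i}\quad\text{for $\ell$ in block $i$}. \tag{6}$$

**Definition 1.** A *letter* is a pair $(i,h)$ with $i\in[J]$ and integer *height* $h\ge1$. The height of a set or sequence of letters is the sum of their heights. A set of letters *lies under* user $k$ if $h\le u_k(i)$ for each of its letters $(i,h)$. A family $\mathcal A$ of $q$-element sets of letters is *balanced* if both of the following hold:

- all its members have the same height;
- the relation "lies under" is a biregular bipartite graph between $\mathcal A$ and $[K]$, with positive degrees.

The following lemma supplies the algebraic part of the scheme.

**Lemma 1.** *Let $\mathcal A$ be balanced, of height $D$, with $q,s\ge4$ and $8s<K\le(q-1)!\,|\mathcal A|$. Let $\xi\in(0,1)$ be rational with $\xi^q(q-1)!\,|\mathcal A|\ge8s$, and let $\mathbb F$ be a finite field. Then there are:*

- *integers $m$ and $m'\le\xi m$;*
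- *linear maps taking a message $M\in\mathbb F^m$ to vectors $X_{i,h}\in\mathbb F^{m'}$, for $i\in[J]$ and $h\in[D]$;*
- *disjoint sets $I_{\mathcal S}\subseteq[m]$ of equal size, one for each $s$-set $\mathcal S$, of total size at least $(1-3/s)m$.*

*They have the following property. For every $k\in\mathcal S$ and every coordinate of $M$ in $I_{\mathcal S}$, there is an $A\in\mathcal A$ under $k$ such that the coordinate can be computed from any $q$ vectors of the form*
$$X_{i,h}+\sum_{h'>h}\gamma_{i,h,h'}X_{i,h'},\qquad (i,h)\in A, \tag{7}$$
*with known coefficients $\gamma_{i,h,h'}$.*

The terms with $h'>h$ in (7) are interference, and their coefficients will depend on the erasure pattern. The lemma says that they cancel whatever the coefficients are.

**Proposition 1.** *Suppose (6) holds, $\mathcal A$ is balanced, $q,s\ge4$, and $8s<K\le(q-1)!\,|\mathcal A|$. Under central placement, every sum rate below*
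$$\Big(1-\frac3s\Big)\Big(1-\frac3q\Big)\frac1T\left(\frac{q!\,|\mathcal A|}{8q^6s}\right)^{1/q} \tag{8}$$
*is achievable for all sufficiently large $w$. If all profiles lie in $\{0,1\}^J$, it is also achievable for $w=1$.*

*Proof.* First suppose the profiles lie in $\{0,1\}^J$ and $w=1$. Every letter used by $\mathcal A$ then has height $1$. An erasure code on block $i$ delivers any rate below $1/T$ to all users with $u_k(i)=1$. Send $X_{i,1}$ in this way, with $\mathbb F=\mathbb F_2$. Lemma 1 gives every sum rate below $(1-3/s)/(\xi T)$. We can take $1/\xi$ arbitrarily close to $((q-1)!|\mathcal A|/(8s))^{1/q}$, which gives at least (8).

The general case has three steps.

*Refinement.* Put $E=q^4$. Choose the most frequent value of $o_1+\dots+o_q$ over $[E]^q$. For each $A\in\mathcal A$ and each tuple with this sum, replace the $j$th letter $(i,h)$ of $A$ by $(i,(h-1)E+o_j)$. The resulting sets are distinct and form a family $\mathcal A'$ with $|\mathcal A'|\ge|\mathcal A|E^{q-1}/q$.

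A refined set lies under the profile $Eu_k$ exactly when the original lies under $u_k$. Hence $\mathcal A'$ is balanced for the profiles $Eu_k$. Apply Lemma 1 to $\mathcal A'$. We may take $1/\xi$ arbitrarily close to
$$\left(\frac{(q-1)!\,|\mathcal A'|}{8s}\right)^{1/q}\ge E\left(\frac{q!\,|\mathcal A|}{8q^6s}\right)^{1/q}. \tag{9}$$

*Transmission.* Let $T'=(1+1/q)ET$, and let $B^*$ be a common multiple of the $B_i$. In a period of $T'B^*$ channel uses, cut each level of block $i$ into runs of length $T'B_i$. Each block then has $B^*$ runs. We send $B^*$ independent messages $M$ per period, and give each one run in every block.

Take $\mathbb F$ of characteristic two with $|\mathbb F|\ge T'\max_iB_i$. In the run of block $i$, send the symbols
$$\sum_h\alpha^{h-1}X_{i,h}$$
for $T'B_i$ distinct values $\alpha\in\mathbb F$. A symbol has $m'\log_2|\mathbb F|$ bits. For larger $w$ we stack independent copies, and the padding loss vanishes as $w\to\infty$.

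*Decoding.* From any $h$ symbols of a run, inverting an $h\times h$ Vandermonde matrix gives a vector of the form (7) with leading term $X_{i,h}$. By (6), the number of symbols that user $k$ receives in the run dominates a binomial variable with mean $(1+1/q)Eu_k(i)$. If $u_k(i)\ge1$, Chebyshev's inequality shows that this number is below $Eu_k(i)$ with probability at most $2q^2/E=2/q^2$.

A coordinate involves at most $q$ blocks. So each coordinate in $I_{\mathcal S}$ reaches each $k\in\mathcal S$ through an erasure channel with erasure probability at most $2/q$, independently across periods. An outer erasure code on each coordinate gives every sum rate below
$$\frac{(1-3/s)(1-2/q)}{\xi T'}.$$
Now use (9) and $(1-2/q)/(1+1/q)\ge1-3/q$. ∎

## V. Proof of Theorem 1

### A. Preliminary Results

**Lemma 2.** *(i) Let $\omega\ge0$. Label the users so that $\omega_1\ge\dots\ge\omega_K$, and put $\omega_{K+1}=0$. For $R\in\{R_{\rm all},R_{\rm unc},R^\star\}$,*
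$$\Phi(\omega)\ge\frac R2\sum_{j=1}^K(\omega_j-\omega_{j+1})\min(j\delta,1).$$
*(ii) For $R\in\{R_{\rm unc},R^\star\}$ and every set $\mathcal Q$ of users,*
$$\Phi(\mathbf 1_{\mathcal Q})\ge R\,\frac{\delta|\mathcal Q|}{1+\delta|\mathcal Q|}.$$

The next lemma says that many users of small capacity can be enhanced to one common receiver of moderate capacity.

**Lemma 3.** *Suppose the nonzero states are covered by $G$ disjoint groups of positive integers, and in each group the largest element is at most $e^\lambda$ times the smallest. Let $c>0$, let $\mathcal W$ be a set of users with $c_k\le c$, and let $x\in(0,1)$. Then some $\mathcal Q\subseteq\mathcal W$ satisfies*
$$|\mathcal Q|\ge(1-x)^G|\mathcal W|,\qquad \Phi(\mathbf 1_{\mathcal Q})\le(1+\lambda)c/x .$$

### B. An Upper Bound on the Gain

If some $c_k=0$, all rates vanish by Lemma 2. Assume that every $c_k$ is positive.

For part (a), take $\omega_k=1/c_k$. Since $F_k$ is non-increasing, $F_k(\ell)\le c_k/\ell$, and so $\Phi(\omega)\le H_B$. In (2), choose $y_{\ell,\mathcal S}$ proportional to $\max_{k\in\mathcal S}\omega_k$ on every level. This gives $R_{\rm LP}\ge1/\mathbb E\max_{k\in\mathcal S}\omega_k$, and (3) gives the first claim. By the union bound,
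$$\mathbb E\max_{k\in\mathcal S}\omega_k\le\sum_j(\omega_j-\omega_{j+1})\min(j\delta,1).$$
The second claim now follows from Lemma 2(i).

For parts (b) and (c), let $(R,\beta)$ be one of $(R_{\rm unc},1)$, $(R^\star,1)$, and $(R_{\rm all},2)$. Take groups as in Lemma 3, and fix $x\in(0,1)$ and $\sigma>0$. Define a threshold and a set of weak users by
$$c=\frac{xR}{\beta(1+\lambda)(1+1/\sigma)},\qquad \mathcal W=\{k:c_k\le c\}.$$

We first show that there are few weak users. For the set $\mathcal Q$ from Lemma 3, Lemma 2 gives
$$\frac R\beta\cdot\frac{\delta|\mathcal Q|}{1+\delta|\mathcal Q|}\le\Phi(\mathbf 1_{\mathcal Q})\le\frac R\beta\cdot\frac{\sigma}{1+\sigma}.$$
Thus $\delta|\mathcal Q|\le\sigma$, and
$$\delta|\mathcal W|\le Z:=\sigma(1-x)^{-G}.$$

Next we serve the weak users, if there are any, individually. For $j\le|\mathcal W|$ we have $\min(j\delta,1)\ge j\delta/(1+Z)$. So Lemma 2(i) gives $\Phi(\omega)\ge\delta R/(2+2Z)$ for every probability vector $\omega$ on $\mathcal W$. By the minimax theorem, there are $z_{\ell,k}\ge0$ with $\sum_{k\in\mathcal W}z_{\ell,k}\le1$ and
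$$\sum_\ell z_{\ell,k}F_k(\ell)\ge\frac{\delta R}{2+2Z}\qquad\forall k\in\mathcal W .$$
Set $y_{\ell,\mathcal S}=\sum_{k\in\mathcal S\cap\mathcal W}z_{\ell,k}/\binom{K-1}t$. Since $\binom{K-1}t=\delta\binom Ks$, this allocation meets the constraints (2) of the weak users at sum rate $R/(2+2Z)$.

The uniform allocation $y_{\ell,\mathcal S}=1/\binom Ks$ meets the constraints of all other users at sum rate $c$. Time sharing between the two allocations yields
$$\frac R{R_{\rm LP}}\le\frac{\beta(1+\lambda)(1+1/\sigma)}x+2+2\sigma(1-x)^{-G}. \tag{10}$$

For large $G$, choose $\sigma=\ln G$ and $x=(\ln G-3\ln\ln G)/G$. The last term of (10) is then $O(G/\ln^2G)$, so
$$R/R_{\rm LP}\le(\beta+o(1))(1+\lambda)G/\ln G .$$
Singleton groups, with $G=J$ and $\lambda=0$, prove (c). For (b), take $\lambda=\ln\ln B$, $G=\lfloor(\ln B)/\lambda\rfloor+1$, and the integers in $[e^{(j-1)\lambda},e^{j\lambda})$ as group $j$. ∎

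## VI. Proof of Theorem 2

When a typical group of users is evenly spread over the blocks, level allocation gains almost nothing over the uniform allocation.

**Lemma 4.** *Suppose $F_k(\ell)=\sum_{i=1}^Ju_k(i)g_i(\ell)$, where $g_i\ge0$ and $\sum_\ell g_i(\ell)\le\gamma$. Suppose the collection of profiles is invariant under permutations of $[J]$, and each profile sums to $\Lambda>0$. If $s\ge J\ln^4J$, then $R_{\rm LP}\le(1+o(1))\gamma\Lambda$ as $J\to\infty$.*

Let $q=\lceil\ln J\rceil$, $s=Jq^4$, and $\Lambda\in\{q,q^2\}$. Take one user for each profile that has exactly $q$ nonzero entries and sum $\Lambda$. Then
$$K=\binom Jq\binom{\Lambda-1}{q-1},$$
which exceeds $8s$ for large $J$.

Given integers $0=b_0<b_1<\dots<b_J$, let block $i$ consist of the levels in $(b_{i-1},b_i]$, so $B_i=b_i-b_{i-1}$. Set
$$\mathbb P[L_k=b_i]=\frac{u_k(i)}{\Lambda B_i},$$
and put the remaining probability on $L_k=0$. Then (6) holds with $T=\Lambda$. Lemma 4, with $g_i(\ell)=\mathbf 1[\ell\le b_i]/(\Lambda B_i)$, gives
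$$R_{\rm LP}\le(1+o(1))\max_i b_i/B_i. \tag{11}$$

Let $\mathcal A$ contain the set $\{(i,u_k(i)):u_k(i)>0\}$ for each user $k$. Each such set has height $\Lambda$ and lies under its own user only. Thus $\mathcal A$ is balanced and $|\mathcal A|=K$. As $J\to\infty$,
$$\Big(q!\binom Jq\Big)^{1/q}\sim J,\qquad(8q^6s)^{1/q}\to e,\qquad\binom{q^2-1}{q-1}^{1/q}\sim eq .$$
For $\Lambda=q$ the profiles are binary. Proposition 1 therefore gives
$$R_{\rm cent}\ge\begin{cases}(1-o(1))\,J/\ln J,&\Lambda=q^2,\ w\text{ sufficiently large},\\ (1/e-o(1))\,J/\ln J,&\Lambda=q,\ w=1.\end{cases} \tag{12}$$

For parts (a) and (b), let $r=\lceil\ln\ln B\rceil$, $b_1=1$, and $b_i=\lceil(1+1/r)b_{i-1}\rceil$ for $i\ge2$. Then $b_i/B_i\le r+1$. Also $b_i+r\le(1+1/r)(b_{i-1}+r)$, so $b_J\le(r+1)e^{J/r}$. Hence $J=\lfloor r\ln(B/(r+1))\rfloor$ blocks fit into $B$ levels. For this choice,
$$\frac{J}{(r+1)\ln J}\sim\frac{\ln B}{\ln\ln B},$$
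and both parts follow from (11) and (12).

For part (c), take $b_i=J^i$ for $i\ge1$, and $\Lambda=q^2$. The right side of (11) is $1+o(1)$. Finally, view the channel as a binary channel with the $J$ nonzero states $wb_i$. This leaves the ratio of rates unchanged. ∎

## VII. Proof of Theorem 3

The function $\Delta$ is convex and non-increasing. The equality $\mathbb E\psi=\mathbb E\varphi$ forces $\psi=\varphi$, so $\Delta(\theta)=\mathbb E\varphi$ exactly when $\theta\ge H(\nu)$. Hence $\Delta$ is continuous and strictly decreasing on $(0,H(\nu))$.

The uniform allocation gives $R_{\rm LP}\ge J\,\mathbb E\varphi$. Lemma 4, with $\gamma=1$ and $\Lambda=J\,\mathbb E\varphi$, gives the matching upper bound. It remains to bound $R_{\rm unc}$ and $R^\star$ from above, and $R_{\rm cent}$ from below.

### A. Converse

Fix $\theta'\in(0,\theta)$ and a pair $(\varphi,\psi)$ attaining $\Delta(\theta')$. Approximate its law by a joint type with first marginal $\nu$ and no larger support. Fix a sequence $v$ whose type is the second marginal, and let $\mathcal Q=\{k:u_k\le v\}$.

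By (4), $\Phi(\mathbf 1_{\mathcal Q})\le\sum_iv(i)=J(\Delta(\theta')+o(1))$. Counting the sequences that have this joint type with $v$ gives
$$|\mathcal Q|/K\ge e^{-J(\theta'+o(1))}.$$
So $\delta|\mathcal Q|=s|\mathcal Q|/K\to\infty$. Lemma 2(ii) bounds both $R_{\rm unc}/J$ and $R^\star/J$ by $\Delta(\theta')+o(1)$, for every $w$. Let $\theta'\uparrow\theta$.

### B. Achievability

We build a balanced family from the optimizer of (5). Write $\Delta=\Delta(\theta)$, and let $-1/\rho<0$ be a subgradient of $\Delta(\cdot)$ at $\theta$. An optimal pair $(\varphi,\psi)$ then minimizes $I(\varphi;\psi)+\rho\,\mathbb E\psi$ subject to $\psi\ge\varphi$, and the minimum is $\theta+\rho\Delta$.

*Optimality conditions.* We recall the standard argument [15]. For a distribution $Q$ on $[a]$, put
$$Z_x=\sum_{j\ge x}Q_je^{-\rho j},\qquad Z_{a+1}=0 .$$
Consider $\sum_x\nu_xD_{\rm KL}(P_{\psi|\varphi=x}\|Q)+\rho\,\mathbb E\psi$. Its minimum over $Q$ is $I(\varphi;\psi)+\rho\,\mathbb E\psi$, attained at the law of $\psi$. Its minimum over $P_{\psi|\varphi}$ is $-\sum_x\nu_x\ln Z_x$.

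So, if $Q$ is the law of the optimal $\psi$, then $Q$ minimizes $-\sum_x\nu_x\ln Z_x$, and
$$\mathbb P[\psi=j\mid\varphi=x]=\frac{Q_je^{-\rho j}}{Z_x}\quad(j\ge x),\qquad-\mathbb E\ln Z_\varphi=\theta+\rho\Delta. \tag{13}$$
The partial derivative of $-\sum_x\nu_x\ln Z_x$ in $Q_j$ is $-\zeta_j$, where $\zeta_j=e^{-\rho j}\sum_{x\le j}\nu_x/Z_x$. Since $\sum_jQ_j\zeta_j=1$, optimality gives
$$\zeta_j\le1,\quad\text{with equality if }Q_j>0. \tag{14}$$

*A random set of heights.* Fix an integer $T$ and put $p=1-e^{-\rho/T}$. Given $\psi$, form $\Theta\subseteq[T\psi]$ by keeping each element independently with probability $p$. Let $\eta$ be the least $j\ge1$ with $\Theta\subseteq[Tj]$. For $j\in[a]$, this definition and (13) give
$$\mathbb P[\eta\le j]=\mathbb P[\psi\le j]+e^{\rho j}Z_{j+1},\qquad \mathbb P[\varphi\le j]=\mathbb P[\psi\le j]+\zeta_je^{\rho j}Z_{j+1}.$$

By (14), $\eta$ is stochastically no larger than $\varphi$, and their distribution functions agree on the support of $Q$. The value $Z_x$ depends only on the least support point of $Q$ that is at least $x$. Therefore $Z_\eta$ and $Z_\varphi$ have the same law.

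Summing over $\psi$ shows that a realization of $\Theta$ has probability $(p/(1-p))^{|\Theta|}Z_\eta$. With $\kappa=\mathbb E|\Theta|=pT\Delta$, it follows from (13) that
$$H(\Theta)=\kappa\ln\frac{1-p}p+\theta+\rho\Delta. \tag{15}$$

*The balanced family.* By the stochastic order, $\Theta$ and $\varphi$ can be coupled so that $\Theta\subseteq[T\varphi]$. Approximate this coupling by a joint type of length $J$, with $\varphi$-marginal $\nu$ and no larger support. Let $\mathcal A$ consist of the sets $\{(i,h):h\in\Theta_i\}$, where $(\Theta_1,\dots,\Theta_J)$ ranges over the type class of the $\Theta$-marginal.

The profiles $Tu_k$ satisfy (6). All members of $\mathcal A$ have the same height and the same size $q=(\kappa+o(1))J$, and each lies under some user. Permutations of $[J]$ act transitively on $\mathcal A$ and on the users, and they preserve the relation "lies under". Thus $\mathcal A$ is balanced, with $|\mathcal A|=e^{J(H(\Theta)+o(1))}$.

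For large $J$, we have $8s<K$ because $\theta<H(\nu)$, and $K\le a^J\le(q-1)!$. Proposition 1, Stirling's formula, and (15) give, for sufficiently large $w$,
$$\ln\frac{R_{\rm cent}}J\ge\ln\frac{\kappa}{eT}+\frac{H(\Theta)-\theta}\kappa-o(1)=\ln\Delta+\ln(1-p)+\frac\rho{pT}-1-o(1).$$
As $T\to\infty$, we have $p\to0$ and $pT\to\rho$, so the right side tends to $\ln\Delta$. Letting $T$ grow sufficiently slowly with $J$ defines $w_J$ and completes the proof. ∎

## VIII. Conclusion

For $N\ge K$ and integer $t$, the worst-case loss of the level allocation scheme of [1] is $\Theta(\ln B/\ln\ln B)$. For the uncoded placements of [1] and unrestricted symbol length, the leading constant is one.

Several questions remain. For one-bit levels, the constant is only known to lie between $1/e$ and $1$. For coded placement, our upper bound has an extra factor of two. The codes use very large subpacketization. Finally, we do not determine the optimal rate of every individual channel, and in particular not that of the non-degraded three-user example in [1].

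## Appendix: Proof of Lemmas

### Proof of Lemma 1

*Operators.* A *word* is a nonempty sequence of letters from $[J]\times[D]$. Call it *admissible* if its length is at most $q$ and its height is at most $D$. Let $P$ be the commutative polynomial ring over $\mathbb F$ with one variable $y_v$ for each admissible word $v$. Give $y_v$ degree equal to the length of $v$, and let $P_r$ be the homogeneous part of degree $r$.

Put $y_v=0$ for all other words, and define $y_p$ by linearity for every linear combination $p$ of words. Products of words denote concatenation. Let $\partial_p$ be the derivation of $P$ with $\partial_py_v=y_{pv}$. This identity also holds for inadmissible $v$, since both sides are then zero. Define the operator
$$x_p(g)=y_pg+\partial_pg .$$
If $p$ is a combination of single letters, then $x_p$ maps $P_{r-1}$ to $P_r$.

Write $[p,p']=pp'-p'p$. Checking on the variables gives $[\partial_p,\partial_{p'}]=\partial_{[p,p']}$. The commutator of $\partial_p$ with multiplication by $y_{p'}$ is multiplication by $y_{pp'}$. Hence
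$$[x_p,x_{p'}]=x_{[p,p']}. \tag{16}$$

Let $p_1,\dots,p_q$ be combinations of single letters, and let $b=[\cdots[[p_1,p_2],p_3],\dots,p_q]$. Every word of $b$ has length $q$, so $\partial_b=0$. By (16), multiplication by $y_b$ is the iterated commutator of the $x_{p_j}$. Expand it and group the terms by their leftmost factor. For every $g\in P_{r-q}$, this gives
$$y_b\,g=\sum_{j=1}^qx_{p_j}(g_j)\quad\text{for some }g_j\in P_{r-1}. \tag{17}$$

*Variables for the users.* Fix a total order on the letters. For $A\in\mathcal A$, consider the $(q-1)!$ orderings $(a_1,\dots,a_q)$ of $A$ that start with its least letter. Each gives a linear form
$$z=y_{[\cdots[a_1,a_2],\dots,a_q]} .$$
All words in this bracket are rearrangements of $A$. Exactly one of them starts with $a_1$, namely $a_1a_2\cdots a_q$, and it has coefficient one. So the $(q-1)!\,|\mathcal A|$ forms are linearly independent.

Divide each form equally among the users under which its set lies. By biregularity, every user receives total weight $(q-1)!\,|\mathcal A|/K\ge1$. By integrality of bipartite flows, we can give the users disjoint collections of
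$$N_0=\left\lfloor\frac{(q-1)!\,|\mathcal A|}K\right\rfloor\ge\frac{(q-1)!\,|\mathcal A|}{2K}$$
forms each, with every form coming from a set under its user.

Extend these forms to a basis of the span of the degree-$q$ variables. Use this basis as the new degree-$q$ variables of $P$. A user is *present* in a monomial if one of its variables divides that monomial.

*Encoding.* Fix a large $r_0$ and positive integers $m_r=m_0\xi^r$ for $0\le r\le r_0$, each divisible by $\binom js$ for all $s\le j\le K$. The message $M$ consists of $m_r$ linear functionals $\chi:P_r\to\mathbb F$ for each $r$. Its coordinates are the values of these functionals on monomials.

For a letter $(i,h)$, let $X_{i,h}$ list the functionals $\chi\circ x_{(i,h)}$ on $P_{r-1}$, over all $\chi$ with $r\ge1$. Then
$$m=\sum_{r=0}^{r_0}m_r\dim P_r,\qquad m'=\sum_{r=1}^{r_0}m_r\dim P_{r-1}\le\xi m .$$

*Decoding.* Suppose user $k$ is present in a monomial $zg$, where its variable $z$ comes from the ordering $(a_1,\dots,a_q)$. The vectors (7) list the functionals $\chi\circ x_{p_j}$, where $p_j$ is $a_j$ plus a combination of letters of greater height.

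Expand the bracket $b$ of $p_1,\dots,p_q$ by multilinearity. Every term that uses a letter of greater height has total height above $D$, and so maps to zero under $y$. Thus $y_b=z$. By (17),
$$\chi(zg)=\sum_j(\chi\circ x_{p_j})(g_j),$$
which the user can compute.

*The sets $I_{\mathcal S}$.* Choose a coordinate of $M$ uniformly. As $r_0\to\infty$, the law of its monomial converges in total variation to the law proportional to $\xi^{\text{degree}}$. Under that law the exponents are independent and geometric. So the users are present independently, each with probability
$$\pi=1-(1-\xi^q)^{N_0}\ge1-e^{-4s/K}\ge2s/K .$$
By Chebyshev's inequality, fewer than $s$ users are present with probability at most $4/(K\pi)\le2/s$. For large $r_0$, this happens on at most a fraction $3/s$ of the coordinates.

For every other monomial, divide its $m_r$ coordinates equally among the $s$-sets of present users. This defines the sets $I_{\mathcal S}$. They have equal size, because permuting the users' collections of variables preserves degree. ∎

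### Proof of Lemma 2

*The rate $R^\star$.* We have $\mathbb E\max_{k\in\mathcal S}\omega_k=\sum_j(\omega_j-\omega_{j+1})\mathbb P[\mathcal S\cap[j]\ne\emptyset]$, and
$$\mathbb P[\mathcal S\cap[j]\ne\emptyset]\ge1-(1-\delta)^j\ge\frac{j\delta}{1+j\delta}\ge\frac12\min(j\delta,1).$$
With (3), this proves both claims for $R^\star$.

*A weighted entropy inequality.* Let users $1,\dots,u$ be those of positive weight. Denote the caches by $C_k$ and the requested files by $W_{d_k}$. For $0\le k\le u$, put
$$V_k=(W_{d_1},\dots,W_{d_k},C_1,\dots,C_{\min(k+1,u)}).$$
We claim that every reliable scheme satisfies
$$\sum_{k=1}^u\omega_kH(W_{d_k}\mid V_{k-1})\le nw\,\Phi(\omega)+o(n). \tag{18}$$

Let $\Psi(\ell)=\max_k\omega_kF_k(\ell)$, which is non-increasing. Take $U_1,\dots,U_n$ i.i.d. uniform on $(0,1]$, independent of the library. For $\tau\ge0$, let $Y^\tau$ reveal $X_r(\ell)$ exactly when $U_r\le\tau\Psi(\ell)$. For a function $V$ of the library, set $\mathsf h(\tau|V)=H(Y^\tau\mid V,U^n)$.

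This entropy is affine in the state distribution of each single time slot. It is therefore continuous and piecewise polynomial in $\tau$, with derivative
$$\sum_{r=1}^n\ \sum_{\ell:\,\tau\Psi(\ell)<1}\Psi(\ell)\,H\big(X_r(\ell)\mid X_r(1:\ell-1),Y^\tau_{-r},V,U^n\big),$$
where $Y^\tau_{-r}$ omits slot $r$. The derivative is non-increasing in $\tau$ and is at most $nw\Phi(\omega)$. Since $\mathsf h(0|V)=0$, the ratio $\mathsf h(\tau|V)/\tau$ has the same two properties.

Put $\tau_k=1/\omega_k$. Since $F_k\le\tau_k\Psi$, the output of user $k$ can be simulated from $(Y^{\tau_k},U^n)$. Fano's inequality gives
$$H(W_{d_k}\mid V_{k-1})\le \mathsf h(\tau_k|V_{k-1})-\mathsf h(\tau_k|V_k)+o(n).$$
Multiply by $\omega_k$ and sum over $k$. Because $\omega_{k+1}\mathsf h(\tau_{k+1}|V_k)\le\omega_k\mathsf h(\tau_k|V_k)$, the sum is at most $\omega_1\mathsf h(\tau_1|V_0)+o(n)$. This proves (18).

*Part (i).* It suffices to treat $R_{\rm all}$. Average (18) over all distinct request profiles. Given $d_1,\dots,d_{k-1}$ and the corresponding files, the other $N-k+1$ files are independent. Their conditional mutual informations with $(C_1,\dots,C_k)$ therefore sum to at most $k\mu Nnwf$. Using $\mu+1/N\le\delta$, we get
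$$\frac{\mathbb E_dH(W_{d_k}\mid V_{k-1})}{nwf}\ge\Big(1-\frac{k\mu N}{N-k+1}\Big)_+\ge\big(1-\mu-(k-1)\delta\big)_+ .$$

We claim that the first $j$ terms on the right sum to at least $\frac{1-\mu}2\min(j,1/\delta)$. If $(j-1)\delta\le1-\mu$, they form a nonnegative arithmetic progression, whose sum is at least $j(1-\mu)/2$.

Otherwise they include all the positive terms. Use $\sum_{i\ge0}(x-i)_+\ge x(x+1)/2$ with $x=(1-\mu)/\delta$. This inequality holds because its left side is the linear interpolation of its convex right side at the integers. Since $1-\mu+\delta\ge1$, the sum is at least $(1-\mu)/(2\delta)$.

Summation by parts and (1) now give (i).

*Part (ii).* Take $\omega=\mathbf 1_{\mathcal Q}$ and $u=|\mathcal Q|$. Then (18) holds for every order of $\mathcal Q$. For an uncoded strategy, $H(W_{d_k}\mid V_{k-1})$ counts the positions stored by none of the first $k$ users.

Under a uniformly random order, a position stored by $x$ users of $\mathcal Q$ contributes $(u-x)/(x+1)$ to the left side of (18) on average. This function is convex and decreasing, and the mean of $x$ is at most $u\mu$. By Jensen's inequality,
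$$\Phi(\mathbf 1_{\mathcal Q})\ge f\,\frac{u(1-\mu)}{1+u\mu}\ge R\,\frac{u\delta}{1+u\delta}.\qquad\blacksquare$$

### Proof of Lemma 3

Let group $j$ have least element $m_j$ and greatest element $M_j$. Define
$$\phi_k(j)=\mathbb E\big[L_k\mathbf 1[L_k\in\text{group }j]\big],\qquad g_j(\ell)=\frac{\mathbf 1[\ell\le M_j]}{\max(\ell,m_j)} .$$
Then $\sum_j\phi_k(j)=c_k$ and $\sum_\ell g_j(\ell)\le1+\ln(M_j/m_j)\le1+\lambda$. Markov's inequality within each group gives $F_k(\ell)\le\sum_j\phi_k(j)g_j(\ell)$.

Choose $v$ uniformly from the simplex $\{v\in\mathbb R_{\ge0}^G:\sum_jv_j=c/x\}$. For $k\in\mathcal W$, the event $v\ge\phi_k$ is a smaller simplex, of probability
$$(1-xc_k/c)^{G-1}\ge(1-x)^G .$$
So for some $v$, the set $\mathcal Q=\{k\in\mathcal W:\phi_k\le v\}$ has the required size. For this set,
$$\Phi(\mathbf 1_{\mathcal Q})\le\sum_jv_j\sum_\ell g_j(\ell)\le(1+\lambda)c/x .\qquad\blacksquare$$

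### Proof of Lemma 4

For a uniform $s$-set $\mathcal S$, the quantity $\sum_{k\in\mathcal S}u_k(i)/\Lambda$ is a sum of $s$ values in $[0,1]$ sampled without replacement. Its mean is $s/J$ by symmetry. Hoeffding [16, Theorem 4] showed that the expectation of a continuous convex function of such a sum is at most its value under sampling with replacement. The usual Chernoff bound therefore applies.

Put $\epsilon=1/\ln J$. Call $\mathcal S$ *good* if $\sum_{k\in\mathcal S}u_k(i)\le(1+\epsilon)s\Lambda/J$ for every $i$. The fraction of sets that are not good is at most $Je^{-\epsilon^2s/(3J)}=o(1)$.

For a good $\mathcal S$, average its constraints in (2) over $k\in\mathcal S$:
$$R_{\rm LP}\Big/\binom Ks\le(1+\epsilon)\frac\Lambda J\sum_\ell y_{\ell,\mathcal S}\sum_ig_i(\ell).$$
Sum over the good sets and use $\sum_{\mathcal S}y_{\ell,\mathcal S}\le1$. This gives $(1-o(1))R_{\rm LP}\le(1+\epsilon)\gamma\Lambda$. ∎
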